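# Variable Selection Beyond Subexponential Dimension in Mixed-Type Multivariate Regression with Many Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the number of predictors $p$ may grow with the sample size $n$ in a multivariate regression whose Gaussian, binomial and negative binomial responses are linked by a Gaussian random effect. The number of responses $q$ may diverge, and all coefficients, covariances and dispersions are unknown. We assume a Gaussian design, covariance matrices with bounded spectra, and a bounded coefficient vector for each response.

Suppose that boundedly many predictors are active, each with coefficients of constant mean square across responses. For every $\alpha>1$, exact selection with $\log p\sim n^\alpha$ is possible when $\log q\ge Cn^{\alpha-1}$, even if all responses are binary, and sure screening is impossible when $\log q\le(2-\varepsilon)n^{\alpha-1}$. With $q$ chosen freely, entrywise consistent estimation is possible if and only if $\log p=o(n^2)$, and the largest $p$ permitting selection from binary responses is doubly exponential in $n$.

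Suppose instead that the coefficient matrix has fixed rank and nonzero singular values of order $\sqrt q$, and that $q\to\infty$ with the sparsity and $\log q$ both $o(n)$. We then find the sharp threshold for selection, which is the same for discrete and Gaussian responses. Our procedures use exhaustive search.

**Keywords:** incidental parameters, mixed responses, multivariate regression, sure screening, ultra-high dimensionality.

## 1 Introduction

### 1.1 Motivation

Genomic and ecological studies often record many outcomes of different kinds on few subjects, and ask which of a long list of predictors drive them. Wang, Bai and Huang [22] analyze such data with generalized linear models that share a Gaussian random effect, under global-local shrinkage priors. Their central theoretical question is how fast $p$ may grow with $n$. They propose that screening before refitting permits $\log p=O(n^\alpha)$ for every $\alpha\ge1$, and they leave a diverging number $q$ of responses for future work.

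These two problems are closely linked. The theorems of [22] do not reach exponential growth, because their design condition (A3) requires a positive power of $n$ to be $o(n/\log p)$. Moreover, Theorem 1 below shows that with $q$ fixed, a Gaussian design and bounded coefficients, no procedure can screen once $\log p/n\to\infty$. We show that growing $q$ makes every $\alpha$ attainable.

The difficulty is that each response brings its own unknown coefficients, which are seen through only $n$ observations. For Gaussian responses, linear algebra removes them, since every mean vector lies in the span of the active columns. For discrete responses this fails, and we face an incidental parameter problem [16]. When $\alpha>2$, the necessary $q$ is so large that even an oracle cannot estimate all the coefficients uniformly.

### 1.2 Related works

Posterior consistency and contraction for sparse multivariate regression are studied in [1, 23] for Gaussian responses and in [11, 22] for mixed responses. These results need $\log p=o(n)$, as does the sure screening theory of [10]. Verzelen [21] showed that with one Gaussian response, dimension reduction is essentially impossible in ultra-high dimension. Sarkar, Khare and Ghosh [18] showed that inverse-Wishart-type posteriors fail to estimate the error covariance when $q$ is comparable to $n$.

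The closest sharp result is due to Jin and Rao [13]. For Gaussian responses, with $q$ and the coefficients fixed, they found the log-determinant threshold that reappears in (3.1). Other analyses of the linear model include [17, 20]. Scarlett and Cevher [19] treat nonlinear models, and our converse uses the same change-of-measure technique. Their achievability bound pays for the information that the data carry about the unknown coefficients. Here that cost grows with $q$ and can far exceed the available information, which is of order $n\log q$.

Our methods borrow from work on incidental parameters. Treating them through a mixing distribution goes back to [14], and eliminating them by linear relations among moments is functional differencing [4]. Bias corrections of any fixed order appear in [5], and exponentially small bias for average effects in panel models appears in [2]. Estimating the terms of an expansion by products over independent subsamples is used in [15]. For generalized factor models, the bounds of [8] do not match when responses greatly outnumber subjects. To our knowledge, none of this work gives variable selection from discrete responses with $\log p\gg n$.

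### 1.3 Our contributions

Under the Gaussian design and boundedness conditions (A1)–(A2) of Section 2, we prove the following.

1. **Every exponential rate is attainable.** With boundedly many active predictors of constant strength, selection at $\log p\sim n^\alpha$, $\alpha>1$, is possible precisely when $\log q\gtrsim n^{\alpha-1}$, up to the constant (Theorems 1 and 3, Corollary 1).
2. **Two ultimate barriers.** In the same class, with $q$ free, entrywise consistent estimation is possible if and only if $\log p=o(n^2)$ (Corollary 2). Selection from binary responses is possible for $\log p\le e^{cn}$ and impossible for $\log p\ge2^{66n}$ (Corollary 1, Theorem 2).
3. **A sharp threshold.** Suppose that the rank is fixed, the nonzero singular values are of order $\sqrt q$, $q\to\infty$, and the sparsity and $\log q$ are $o(n)$. Then discreteness costs nothing to first order (Theorem 4).
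4. **The one-step posterior does not share these gains.** With its usual hyperparameters, it is inconsistent once $\log p\gg n\log n$, whatever $q$ is (Proposition 1).

The main new idea is in Theorem 3. To rule out a wrong set of predictors, we condition on those predictors and use the randomness of an *active* column that they omit. No coefficient is ever estimated.

Section 2 gives the model, Section 3 the negative results, and Section 4 the procedures and their guarantees. Section 5 concludes. Proofs are in the Appendix.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean, Hilbert or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the largest absolute entry. For $T\subset[p]$, $B_T$ consists of the rows of $B$ in $T$, and $x_{iT}$ is the corresponding subvector of $x_i$. Constants $c,C$ may change between lines and depend only on quantities declared fixed. Limits are as $n\to\infty$, with $p\ge n$.

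## 2 The model

### 2.1 Joint modeling of mixed-type responses

We observe the $n\times p$ design $X$ with rows $x_i$ and the $n\times q$ response matrix $Y$. Following [22], the natural parameters are
$$\theta_i=B^\top x_i+u_i,\qquad u_i\overset{iid}\sim\mathcal N_q(0,\Sigma),$$
with the $u_i$ independent of $X$. Given these, the $y_{ik}$ are independent. Fix $K\ge2$. Each response has one of three known types, in any mixture:

- Gaussian, with mean $\theta_{ik}$ and variance one;
- binomial, with success probability $\operatorname{expit}(\theta_{ik})$ and a known number of trials, at most $K$;
- negative binomial, with unknown size $\varrho_k\in[1/K,K]$ and mean $\varrho_ke^{-\theta_{ik}}$.

Let $b_j$ be the rows of $B$ and $\beta_k$ its columns. Put $S=\{j:b_j\ne0\}$ and $s=|S|\ge1$.

We divide binomial responses by their number of trials and change the sign of counts. Then
$$\mathbb E(y_{ik}\mid X)=g_k(x_i^\top\beta_k,\zeta_k),\tag{2.1}$$
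where the link is increasing in its first argument:

| Type | $g(t,\zeta)$ | $\zeta_k$ | Range $\mathcal Z_g$ under (A1) |
|---|---|---|---|
| Gaussian | $t+\zeta$ | $0$ | $\{0\}$ |
| Binomial | $\mathbb E\operatorname{expit}(t+\mathcal N(0,\zeta))$ | $\Sigma_{kk}$ | $[1/K,K]$ |
| Negative binomial | $-e^{\zeta-t}$ | $\log\varrho_k+\Sigma_{kk}/2$ | $[-\log K,\ \log K+K/2]$ |

### 2.2 Assumptions

**(A1)** The $x_i$ are i.i.d. $\mathcal N_p(0,\Gamma)$. The unknown matrices $\Gamma$ and $\Sigma$ have all eigenvalues in $[1/K,K]$.

**(A2)** $\|\beta_k\|\le K$ for every $k$.

We add one of two signal conditions.

**(A3)** $s\le\bar s$ for a fixed $\bar s$, and $\|b_j\|^2\ge q/K$ for every $j\in S$.

**(A4)** $B$ has fixed rank $r$, and its $r$th singular value is at least $\sqrt{q/K}$.

Condition (A3) places no restriction on the singular values. Condition (A4) allows $s$ to grow and some rows to be weak. Both allow zero entries within active rows. Our positive results hold uniformly over the parameters that satisfy their hypotheses.

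## 3 Necessary conditions

### 3.1 A limit for every screening rule

A *screening rule* is any data-dependent set $\mathcal J\subset[p]$ with $|\mathcal J|\le n$. This includes the first step of [22]. Define
$$\Delta(B)=\min_{\emptyset\ne T\subset S}\Big\{\frac n2\log\det(I+B_TB_T^\top)-\log\binom p{|T|}\Big\}.\tag{3.1}$$

**Theorem 1 (limit on screening).** *Assume (A1), and let $B$ have rank $r$ and $s\le n$. For every screening rule, there is a matrix $B'$ obtained by permuting the rows of $B$, with support $S'$, such that*
$$\mathbb P_{B'}(S'\subset\mathcal J)\le\frac2n+\exp\{\Delta(B)+Cn\},\qquad C=C(K,r).$$

Under (A2), taking $|T|=1$ gives
$$\Delta(B)\le\tfrac n2\log(1+K^2q)-\log p.\tag{3.2}$$
Thus, for bounded rank, sure screening requires $\log p\le\frac n2\log q+O(n)$.

### 3.2 A ceiling for binary responses

The bound (3.2) becomes vacuous as $q\to\infty$. Binary responses nevertheless face a limit that does not involve $q$.

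**Theorem 2 (doubly exponential ceiling).** *Let all responses be Bernoulli, with $\Gamma=I$ and $\Sigma=I$. Consider matrices $B$ with one nonzero row, whose entries lie in $[1,2]$. If $\log p\ge2^{66n}$, then for every sequence $q=q_n$ and every screening rule,*
$$\inf_B\mathbb P_B(S\subset\mathcal J)\longrightarrow0.$$

This class satisfies (A1)–(A4). We have not optimized the constant 66.

### 3.3 Inconsistency of the one-step posterior

The one-step method of [22] gives the rows of the coefficient matrix independent $\mathcal N_q(0,\tau\xi_jI)$ priors, and sets $\Sigma\sim\mathcal{IW}(d_1,d_2I)$. We take the three parameter beta normal density $\propto\xi^{u-1}(1+\xi)^{-u-a}$ for $\xi_j$, which includes the horseshoe. Dispersions may have any independent proper prior.

**Proposition 1 (one-step inconsistency).** *Assume (A1)–(A3). Fix $u,a,d_2,c>0$, and suppose that $q-1<d_1\le q+Kn$ and $\tau\le p^{-c}$. If $\log p/(n\log n)\to\infty$, then for every sequence $q=q_n$ the posterior $\Pi$ satisfies*
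$$\Pi\big(B':\|B'-B\|_F^2\le q/(4K)\ \big|\ X,Y\big)\longrightarrow0\quad\text{in probability.}$$

These conditions cover the hyperparameters used in the simulations of [22], apart from a numerical floor on $\tau$. The inverse-Wishart prior can absorb a signal at a cost that does not grow with $q$, so additional responses do not help.

## 4 Two-step selection

### 4.1 Two-step algorithm

Choose an even integer $m\ge2$ and a number $L\le\log q$. For each $E\subset[n]$ with $|E|=m$, compute
$$\widehat M_E=\frac1q\sum_{k=1}^q\prod_{i\in E}y_{ik}.$$
For $T\subset[p]$, let $\mathcal M_T$ be the convex hull of the vectors
$$v_T(g,\beta,\zeta)=\Big(\prod_{i\in E}g(x_{iT}^\top\beta,\zeta)\Big)_{|E|=m},$$
taken over the three links $g$, over $\|\beta\|\le K$, and over $\zeta\in\mathcal Z_g$. This set contains all moment vectors that the predictors in $T$ can produce, with any coefficients.

**Step 1.** Accept $T$ if $|x_{ij}|\le\log n$ for all $i\in[n]$ and $j\in T$, and $\widehat M$ is within $\|\cdot\|_\infty$-distance $e^{-L/3}$ of $\mathcal M_T$. Let $\widehat S$ be an accepted set of smallest size, or the empty set if none is accepted.

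**Step 2.** Refit the model using only the predictors in $\widehat S$.

When $\widehat S=S$, any posterior computed in Step 2 equals that of an oracle who knows $S$. The following theorem therefore also removes any selection bias from using the data twice.

### 4.2 Exact selection at every exponential rate

**Theorem 3 (exact selection).** *Assume (A1)–(A3). There is $C_0=C_0(K,\bar s)$ such that, if*
$$C_0m\log n\le L\le\log q,\qquad\binom{\lfloor n/2\rfloor}m>L^{3\bar s+3},\qquad\log p\le\frac{nL}{64\,\bar s\,m2^m},\tag{4.1}$$
*then $\mathbb P(\widehat S=S)\to1$. The order $m$ may depend on $n$.*

The set $\mathcal M_T$ lies very close to a linear space whose dimension is polynomial in $L$, while there are $\binom nm$ moments. Accepting $T$ therefore forces many linear relations among the moments. If $T$ omits an active column, we can arrange about $n/(2m)$ of these relations so that each constrains fresh entries of that column.

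**Corollary 1 (growth of $p$).** *Assume (A1)–(A3).*

*(i) Let $\alpha>1$ and $\log p\sim n^\alpha$. There is $C=C(\alpha,\bar s)$ such that exact selection is possible, with probability tending to one, if $\log q\ge Cn^{\alpha-1}$. If $\log q\le(2-\varepsilon)n^{\alpha-1}$ for a fixed $\varepsilon>0$, then every screening rule has worst-case success probability tending to zero.*

*(ii) There is $c=c(\bar s)>0$ such that exact selection is possible if $\log p\le e^{cn}$ and $\log q\ge e^{4cn}$.*

More responses help selection, but they also give more entries to estimate. The balance yields an exact replacement for the condition $\log p=o(n)$.

**Corollary 2 (entrywise estimation).** *There exist a sequence $q_n$ and estimators with $\|\widehat B-B\|_\infty\to0$ in probability, uniformly under (A1)–(A3), if and only if $\log p=o(n^2)$. This holds whatever the response types.*

### 4.3 The sharp threshold

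When $\log q=o(n)$, a different first step attains the bound of Theorem 1. Under (A4), write $B=A\Lambda$, where $A\in\mathbb R^{p\times r}$ has orthonormal columns and row support $S$. Put $f_i=A^\top x_i$. The responses alone almost determine these latent scores.

**Proposition 2 (a short list of scores).** *Assume (A1), (A2) and (A4), with $q\to\infty$ and $\log q=o(n)$. Fix $\gamma\in(0,1)$. From $Y$ alone one can compute a list $\mathcal C$ of $e^{o(n\log q)}$ families $(\hat f_i)_{i\in I}$, each with $|I|\ge(1-\gamma)n$, such that with probability tending to one some family satisfies*
$$\sum_{i\in I}\|\hat f_i-f_i\|^2\le nq^{-1}\sqrt{\log q}.$$

For each $S'\subset[p]$ with $|S'|\le\gamma n$, fix a $q^{-1/2}$-net of the operator-norm unit ball of $\mathbb R^{S'\times r}$, with at most $(3\sqrt q)^{r|S'|}$ points. Accept $S'$ if some net point $A'$ and some family in $\mathcal C$ satisfy
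$$\frac n2\log\det(I+qA_T'^\top A_T')\ge\log\binom p{|T|}+(r+1)\gamma n\log q\quad\text{for all }\emptyset\ne T\subset S',\tag{4.2}$$
$$\sum_{i\in I}\|A'^\top x_{iS'}-\hat f_i\|^2\le\gamma nq^{-1}\log q.\tag{4.3}$$
Let $\widetilde S$ be the union of the accepted sets. This rule uses only $\gamma$, $K$, $r$ and the response types.

**Theorem 4 (sharp threshold).** *Assume (A1), (A2) and (A4), with $q\to\infty$ and $s+\log q=o(n)$. Fix $\gamma\in(0,1)$.*

*(i) If $\Delta(B)\ge(r+2)\gamma n\log q$, then $\mathbb P(\widetilde S=S)\to1$.*

*(ii) If $\Delta(B)\le-\gamma n\log q$, then every screening rule fails with probability tending to one at some row permutation of $B$.*

Since $\gamma$ is arbitrary, the threshold is $\Delta(B)=0$ on the scale $n\log q$, for every mixture of response types. Screening down to $n$ variables has the same threshold as exact selection.

If $r=s$, the threshold is $\log p=\frac n2\log q$. In that case, for $1<\alpha<2$ and $\log q=o(n)$, the constant 2 in Corollary 1(i) is exact. If $r=1$ and (A3) also holds, the threshold is $s\log p=\frac n2\log q$.

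## 5 Discussion

With many responses and the signal conditions above, the quantity that limits $\log p$ is $n\log q$. This remains true for binary responses whose coefficients are all unknown.

Several questions remain open. When $\log q\gtrsim n$, our bounds match in order for polynomially growing $\log q$, but we have not found the constant. Both selection rules search over subsets, and we do not claim that they are computationally efficient. They are also not Bayesian. Proposition 1 and the mixture form of $\mathcal M_T$ suggest studying priors that learn the distribution of coefficients across responses. Finally, we have not treated multinomial responses or growing rank.

## Appendix A Proofs

### A.1 Preliminary lemmas

**Lemma 1.** *For each link $g$, each $t\in\mathbb R$ and each $\zeta\in\mathcal Z_g$:*

*(a) $g$ is holomorphic and bounded by $Ce^{|t|}$ on the polydisc of radius $1/C$ about $(t,\zeta)$.*

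*(b) $\partial_tg\ge e^{-|t|}/C$. Also, $\mathbb E(y_{ik}^2\mid X)\le Ce^{2|x_i^\top\beta_k|}$.*

*(c) As a function of $t$, the ratio $\partial_\zeta g/\partial_tg$ is bounded and not identically zero.*

*(d) If $g(\lambda^\top f,\zeta)=g(\lambda'^\top f,\zeta')$ for all $f$ in an open set, then $\lambda=\lambda'$, and $\zeta=\zeta'$ unless $\lambda=0$.*

*Proof.* The Gaussian and count cases are direct. For the binomial link, (a) holds because $|\operatorname{expit}|\le1$ on the strip $|\operatorname{Im}t|\le1$ and the normal density is holomorphic in its variance. Part (b) follows from $\operatorname{expit}'(t)\ge e^{-|t|}/4$. Part (c) follows from $\partial_\zeta g=\frac12\partial_t^2g$ and $|\operatorname{expit}''|\le\operatorname{expit}'$.

In (d), the identity extends to all $f$ by analyticity. If $\lambda=0$, then $\lambda'=0$ by strict monotonicity. Otherwise, use $\log g(t,\zeta)=t+\zeta/2+o(1)$ as $t\to-\infty$, along each ray on which $\lambda^\top f<0$. ∎

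**Lemma 2.** *Condition on $X$. If each $\psi_k$ is a square-integrable, Hilbert-valued function of $(y_{ik})_{i\in I}$, then*
$$\mathbb E\Big\|\sum_k(\psi_k-\mathbb E\psi_k)\Big\|^2\le K^2\sum_k\mathbb E\|\psi_k-\mathbb E\psi_k\|^2.$$

*Proof.* This is a standard Hermite argument. Let $\bar\psi_k$ be the conditional mean of $\psi_k$ given the random effects. The differences $\psi_k-\bar\psi_k$ are orthogonal to each other and to all functions of the random effects.

Expand $\bar\psi_k$ in orthonormal Hermite polynomials of $(u_{ik}/\sqrt{\Sigma_{kk}})_{i\in I}$, with coefficients $c_{k\omega}$. If $\Xi$ is the correlation matrix of $\Sigma$, then the variance of $\sum_k\bar\psi_k$ is
$$\sum_{\omega\ne0}\sum_{k,l}\Xi_{kl}^{|\omega|}\langle c_{k\omega},c_{l\omega}\rangle.$$
By Schur's inequality, every Hadamard power of $\Xi$ has norm at most $\|\Xi\|\le K^2$. ∎

The next lemma uses the box argument of Carbery, Christ and Wright [7].

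**Lemma 3.** *Let $z_1,\dots,z_m$ be independent with densities bounded by $C$, and let $\mathcal I$ be an interval. Suppose that for all $z,z'\in\mathcal I^m$, the alternating sum of $\psi$ over the $2^m$ corners of the box spanned by $z,z'$ has modulus at least $a\prod_i|z_i-z_i'|$. Then*
$$\mathbb P(z\in\mathcal I^m,\ |\psi(z)|\le\epsilon)\le(C_1^m\epsilon/a)^{2^{-m-1}},$$
*where $C_1$ depends only on $C$.*

*Proof.* Call the probability $\pi$, and let $z'$ be an independent copy of $z$. By $m$ applications of Cauchy–Schwarz, all $2^m$ corners lie in the event with probability at least $\pi^{2^m}$. When they do, $\prod_i|z_i-z_i'|\le2^m\epsilon/a$. Since $\mathbb E|z_i-z_i'|^{-1/2}\le1+4C$, Markov's inequality bounds the probability of this by $(2^m\epsilon/a)^{1/2}(1+4C)^m$. ∎

### A.2 Proof of Theorem 1

We may reveal the $\theta_i$, since $Y$ is generated from them without further reference to $B$. Let $T$ attain the minimum in (3.1), and put $t=|T|$. Keep the rows in $S\setminus T$ fixed. Move the rows in $T$, in order, to a uniformly random $t$-subset $U$ of the other $p-s+t$ positions. Under the resulting law $\mathbb P_U$,
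$$w_i:=\theta_i-B_{S\setminus T}^\top x_{i,S\setminus T}=B_T^\top x_{iU}+u_i.$$

Let $\mathbb Q$ give $X$ the same law, and make the $w_i$ i.i.d. $\mathcal N(0,V)$ independently of $X$, where $V=\Sigma+B_T^\top B_T$. This law does not depend on $U$, and
$$\log\frac{d\mathbb P_U}{d\mathbb Q}=\frac n2\log\det(I+B_T\Sigma^{-1}B_T^\top)+\frac12\sum_i\big(w_i^\top V^{-1}w_i-u_i^\top\Sigma^{-1}u_i\big).$$

The determinant is at most $K^r\det(I+B_TB_T^\top)$. After whitening by $\Sigma^{-1/2}$, the two quadratic forms cancel outside a space of dimension at most $r$. Under $\mathbb P_U$ we have $\operatorname{Cov}(w_i)\preceq KV$, so the sum is stochastically at most $K\chi^2_{nr}$. By Chebyshev's inequality, outside an event of probability $2/n$ the log-likelihood ratio is at most $\frac n2\log\det(I+B_TB_T^\top)+Cn$. Hence
$$\mathbb P_U(U\subset\mathcal J)\le2/n+\det(I+B_TB_T^\top)^{n/2}e^{Cn}\,\mathbb Q(U\subset\mathcal J).$$

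The average of the last probability over $U$ is at most $\binom nt/\binom{p-s+t}t$. Since $\binom pt\le\binom st\binom{p-s+t}t$, this is at most $2^{n+s}/\binom pt$. Some $U$ therefore satisfies the claimed bound. ∎

### A.3 Proof of Theorem 2

Put $N=2^n$ and write $g(t)=g(t,1)$ for the binomial link. For $x\in\mathbb R^n$ and $\beta\in\mathbb R^N$, define
$$\mathbf M(x,\beta)=\Big[\prod_{i\in E}g(x_i\beta_l)\Big]_{E\subset[n],\ l\in[N]},\qquad F=\det\mathbf M.$$

*A point where $F$ is not too small.* For $t\le0$ we have $e^t/4\le g(t)\le2e^t$. Let $z^*=(x^*,\beta^*)$, with $x_i^*=-2^{i-1}$ and $\beta_l^*=lN^3$. Up to a factor in $[4^{-n},2^n]$, the $(E,l)$ entry is $\exp(-N^3j(E)l)$, where $j(E)=\sum_{i\in E}2^{i-1}$ runs over $0,\dots,N-1$.

By the rearrangement inequality, one permutation uniquely minimizes the integer $\sum j(E)l$. All other terms of the determinant together are at most $N!\,8^{nN}e^{-N^3}\le1/2$ times this term. Thus $|F(z^*)|\ge e^{-2N^6}$.

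*Typical points.* Writing $g$ as a Gaussian convolution shows that it is entire, with $|g(t)|\le e^{|t|^2/2}$. For $\|z\|_\infty\le N^4$ and complex $|t|\le N^{11}$, it follows that $|F(tz)|\le e^D$, where $D=N^{62}$. By Cauchy's estimate, the Taylor polynomial $P$ of $F$ of total degree $D$ satisfies $|F-P|\le N^{-10D}$ on $\|z\|_\infty\le N^4$. In particular, $|P(z^*)|\ge N^{-D}$.

Cut $[-n,n]^n$ into cubes of side $1/N$, and let $\mathcal K$ be one such cube times $[1,2]^N$. Chebyshev's growth bound, on the line through $z^*$ and the center of $\mathcal K$, gives
$$|P(z^*)|\le(8N^5)^D\sup_{\mathcal K}|P|.$$
The Brudnyi–Ganzburg inequality [6] states that, for a convex body $\mathcal K\subset\mathbb R^\nu$, a measurable $H\subset\mathcal K$ of positive volume and a polynomial $P$ of degree at most $D$,
$$\sup_{\mathcal K}|P|\le\big(4\nu\operatorname{vol}\mathcal K/\operatorname{vol}H\big)^D\sup_H|P|.$$
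Here $\nu\le2N$. So $|P|\ge(64N^7)^{-D}N^{-D}\ge N^{-9D}$ outside a fraction $1/N$ of $\mathcal K$, and at those points $|F|\ge e^{-N^{63}}$.

The standard normal density varies by a factor of at most 2 on each small cube. By Fubini's theorem, there is a fixed $\beta\in[1,2]^N$ for which
$$\mathcal G=\{x\in[-n,n]^n:|F(x,\beta)|\ge e^{-N^{63}}\}$$
has standard normal probability tending to one. Write $\mathbf M(x)=\mathbf M(x,\beta)$.

*The prior.* Draw the active index $j$ uniformly from $[p]$, and draw $w$ uniformly from the probability simplex in $\mathbb R^N$. Draw the entries of $b_j$ independently from $\sum_lw_l\delta_{\beta_l}$. Given $(X,j,w)$, the columns of $Y$ are i.i.d. Their law on $\{0,1\}^n$ is determined by the moment vector $\mathbf M(X_j)w$, where $X_j$ is the $j$th column of $X$. For every $q$, it thus suffices to consider rules that observe $X$ and this vector.

Let $\mathcal L_x$ be the law of $\mathbf M(x)w$. Suppose that $x\in\mathcal G$ and $\|x-x'\|_\infty\le e^{-N^{64}}$. By Cramer's rule, $\mathbf M(x)^{-1}\mathbf M(x')$ is entrywise within $e^{-N}$ of the identity. It preserves the hyperplane $\sum_lw_l=1$, because the row $E=\emptyset$ consists of ones. It therefore changes the uniform law on the simplex by $O(N^3e^{-N})$ in total variation. Hence $\mathcal L_x$ and $\mathcal L_{x'}$ are within $1/N$.

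Partition $[-n,n]^n$ into at most $e^{N^{65}}$ cubes of side at most $e^{-N^{64}}$. In each cube that meets $\mathcal G$, replace all the laws $\mathcal L_x$ by a common one. Under a common law, the probabilities of $j\in\mathcal J$ sum to at most $n$. The average success probability is therefore at most
$$\mathbb P(X_1\notin\mathcal G)+1/N+ne^{N^{65}}/p\longrightarrow0.\qquad∎$$

### A.4 Proof of Proposition 1

Put $\nu_j=\tau\xi_j$. After integrating out $\Sigma$, the $n\times q$ random effect matrix $U$ has density proportional to $\det(d_2I+UU^\top)^{-(d_1+n)/2}$. By the duality of the matrix $t$ law [9], its columns are i.i.d. $\mathcal N_n(0,W)$ given an $n\times n$ matrix $W$ with density
$$\omega(W)\propto(\det W)^{-\kappa}e^{-d_2\operatorname{tr}(W^{-1})/2},\qquad\kappa=n+(d_1-q+1)/2.$$
The marginal likelihood therefore has the form
$$\mathfrak m(\nu)=\int h\Big(W+\sum_j\nu_jX_jX_j^\top\Big)\omega(W)\,dW,\qquad h\ge0.$$

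For a vector $v$, put $t=v^\top W^{-1}v$. Since $v^\top W^{-2}v\ge t^2/\|v\|^2$,
$$\frac{\omega(W)}{\omega(W+vv^\top)}\le(1+t)^\kappa\exp\Big\{-\frac{d_2t^2}{2\|v\|^2(1+t)}\Big\}\le\big(2+3\kappa\|v\|^2/d_2\big)^\kappa.$$
The last step follows by treating $t\le1$ and $t>1$ separately.

Fix $j\in S$ and constants $0<c_1<c_2$. Translating $W$ shows that raising $\nu_j$ by at most $c_2$ multiplies $\mathfrak m$ by at most $(2+3\kappa c_2\|X_j\|^2/d_2)^\kappa$. With probability tending to one, this is at most $e^{Cn\log n}$. The prior odds of $\nu_j\ge c_1$ are $O(\tau^a)$. Hence
$$\Pi(c_1\le\nu_j\le c_2\mid X,Y)\le C\tau^ae^{Cn\log n}\to0.\tag{A.1}$$

On the event in the proposition, $\|b_j'\|^2/q\in[1/(4K),4K^2]$. Given $b_j'$, the law of $\nu_j$ is that of $\|b_j'\|^2/\chi^2_{q+2a}$, tilted by $\{\nu/(\tau+\nu)\}^{u+a}$. This factor is at most one, and is at least $2^{-u-a}$ for $\nu\ge\tau$. We can therefore choose $c_1,c_2$, independently of $q$, so that $\nu_j\in[c_1,c_2]$ has conditional probability at least $2^{-u-a-1}$ on this event. Now apply (A.1). ∎

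### A.5 Proof of Theorem 3

Put $\epsilon=e^{-L/3}$ and $M=\mathbb E(\widehat M\mid X)$. The rows are independent given $X$, so
$$M_E=\frac1q\sum_k\prod_{i\in E}g_k(x_i^\top\beta_k,\zeta_k),\qquad M\in\mathcal M_S.$$

*The true set is accepted.* Let $\Omega_1$ be the event that $|x_{ij}|\le\log n$ for all $i$ and all $j\in S$. Its probability tends to one. On $\Omega_1$, the bounds in Lemma 1(a)–(b) are powers of $n$, and Lemma 2 gives $\operatorname{Var}(\widehat M_E\mid X)\le n^{Cm}/q$.

Let $\Omega_2=\{\|\widehat M-M\|_\infty\le\epsilon\}$. A union bound gives $\mathbb P(\Omega_1\setminus\Omega_2)\le n^{Cm}e^{-L/3}\to0$ if $C_0$ is large. On $\Omega_1\cap\Omega_2$, the set $S$ is accepted.

*A low-dimensional space.* Fix $T\ne S$ with $|T|\le s$, and choose $j\in S\setminus T$. Condition on all columns other than $j$. We may assume that those in $T\cup S\setminus\{j\}$ have entries bounded by $\log n$.

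By Lemma 1(a), each coordinate of $v_T(g,\cdot,\cdot)$ is holomorphic and bounded by $n^{Cm}$ on the polydisc of radius $\rho=1/(C\log n)$ about any admissible parameter. Cover the parameter set by $(C\log n)^{\bar s+1}$ cubes of half-width $\rho/4$, centered at admissible parameters. On each cube, truncate the Taylor series below degree $\lceil L\rceil$ in every variable. The error is at most $n^{Cm}4^{-L}\le\epsilon$.

Let $\mathcal W$ be the span of all retained coefficient vectors, over all cubes and the three links. Every point of $\mathcal M_T$ is within $\|\cdot\|_\infty$-distance $\epsilon$ of $\mathcal W$, and for large $n$,
$$\dim\mathcal W\le3\big(C\lceil L\rceil\log n\big)^{\bar s+1}\le L^{3\bar s+3}.$$
The space $\mathcal W$ does not depend on column $j$. If $T$ is accepted and $\Omega_2$ holds, then $M$ is within $3\epsilon$ of $\mathcal W$.

*A triangular family of relations.* Put $\ell=\lfloor n/(2m)\rfloor\ge n/(4m)$ and $V_1=[n]$. For $l=1,\dots,\ell$ in turn, we will have $|V_l|\ge n/2$. By (4.1), $V_l$ then has more than $\dim\mathcal W$ subsets of size $m$. So there is a nonzero vector $c^{(l)}\perp\mathcal W$ supported on these subsets.

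Scale it so that $\|c^{(l)}\|_\infty=1$, with the maximum attained at $E_l$. Set
$$V_{l+1}=V_l\setminus E_l,\qquad\psi_l=\sum_Ec_E^{(l)}M_E.$$
As a function of column $j$, $\psi_l$ depends only on the entries in $V_l$. If $T$ is accepted and $\Omega_1\cap\Omega_2$ holds, then all the events
$$A_l=\{|\psi_l|\le3n^m\epsilon,\ \ |x_{ij}|\le\log n\text{ for }i\in E_l\}$$
occur.

*Anti-concentration.* Under our conditioning, $x_{1j},\dots,x_{nj}$ are independent normal variables with variance at least $1/K$. Fix those outside $E_l$. Take the alternating sum of $\psi_l$ over the box spanned by two values $z,z'\in[-\log n,\log n]^{E_l}$ of the others.

Every $E\ne E_l$ omits an element of $E_l$, so its term cancels. By the mean value theorem, the remaining term has modulus
$$\prod_{i\in E_l}|z_i-z_i'|\cdot\frac1q\sum_kb_{jk}^m\prod_{i\in E_l}\partial_tg_k(t_{ik},\zeta_k),\qquad|t_{ik}|\le C\log n.$$
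Because $m$ is even, all summands are nonnegative. By Lemma 1(b), Jensen's inequality and (A3), the average is at least
$$n^{-Cm}(\|b_j\|^2/q)^{m/2}\ge n^{-C'm}.$$
For large $C_0$, Lemma 3 now gives
$$\mathbb P\big(A_l\mid x_{ij},\ i\notin E_l\big)\le(n^{Cm}\epsilon)^{2^{-m-1}}\le e^{-L2^{-m}/8}.$$

The events $A_{l+1},\dots,A_\ell$ do not involve the entries in $E_l$. Integrating out $E_1,E_2,\dots$ in this order, and using (4.1), we obtain
$$\mathbb P(\{T\text{ accepted}\}\cap\Omega_1\cap\Omega_2)\le\exp\Big(-\frac{nL}{32m2^m}\Big)\le p^{-2\bar s}.$$
There are at most $2p^{\bar s}$ sets $T$. With probability tending to one, $S$ is therefore the only accepted set of size at most $s$. ∎

The step just completed bounds the probability that a random tensor lies near a fixed subspace. Bounds of this kind for rank-one tensors appear in [3].

### A.6 Proof of Proposition 2

Let $\lambda_k$ be the columns of $\Lambda$. Then $\|\lambda_k\|\le K$ and $\Lambda\Lambda^\top\succeq(q/K)I$. The $f_i$ are i.i.d. normal, with covariance spectrum in $[1/K,K]$. Write $\eta=(\lambda,\zeta)$ and $\mu(\eta,f)=g(\lambda^\top f,\zeta)$, suppressing the type. The parameter $\eta_k$ lies in the compact set $\{\|\lambda\|\le K\}\times\mathcal Z_g$.

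Choose $R$ with $\mathbb P(\|f_i\|>R)\le\gamma/2$, and put $b^2=1/(8K)$. We will then choose constants $\rho$, $\delta$ and $N$, in that order. Let $J$ be an odd integer in $[\log q,\log q+2]$.

*Training rows.* Cut $\mathcal Q=[0,1]^r$ into $N$ congruent cubic cells. A *block* is a set of $N$ rows with one score $f_i$ in each cell. Since $J=o(n)$, with probability tending to one there are $2J$ disjoint blocks, and the set $I$ of other rows with $\|f_i\|\le R$ has size at least $(1-\gamma)n$. Condition on such an $X$.

Give each training row a label $f_i'$, in the same cell as $f_i$, from a fixed grid of $O(q^r)$ points, with $\|f_i'-f_i\|\le C/q$. We construct a decoder from $Y$, the blocks and the labels, and show that it estimates $(f_i)_{i\in I}$ to the stated accuracy.

The list $\mathcal C$ consists of its outputs for *all* choices of rows, of labels with one per cell in each block, and of $I$. Thus
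$$\log|\mathcal C|\le CJ(\log n+\log q)+n=o(n\log q).$$

*Stage 1: pilot estimates.* Define
$$\Phi(\eta)=\int_{\mathcal Q}\mu(\eta,f)e^{\langle f,\cdot\rangle}df\in L^2(\mathcal Q).$$
This transform determines $\mu(\eta,\cdot)$ on $\mathcal Q$. By Lemma 1(d) and compactness, for each $\delta>0$ there is $\kappa>0$ such that $\|\Phi(\tilde\eta)-\Phi(\eta)\|\le2\kappa$ implies
$$\|\tilde\lambda-\lambda\|\le\delta,\qquad\text{and}\qquad\|\tilde\eta-\eta\|\le\delta\ \text{ if }\|\tilde\lambda\|\ge b.\tag{A.2}$$

A block average $N^{-1}\sum_iy_{ik}e^{\langle f_i',\cdot\rangle}$ estimates $\Phi(\eta_k)$ with mean squared error at most $C(N^{-2/r}+N^{-1})$. For large $N$, its error exceeds $\kappa$ with probability at most $e^{-4}/4$.

We use the median-of-means device [12]. Let $\tilde\eta_k$ minimize the median distance from $\Phi(\eta)$ to the averages of the first $J$ blocks. A majority of these averages are within $\kappa$ of $\Phi(\eta_k)$, except with probability $2^J(e^{-4}/4)^{J/2}\le q^{-2}$. In that case $\|\Phi(\tilde\eta_k)-\Phi(\eta_k)\|\le2\kappa$. So (A.2) holds for all $k$ with probability at least $1-1/q$.

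Condition on the responses in these blocks, and assume that (A.2) holds for all $k$. Put $\mathcal K=\{k:\|\tilde\lambda_k\|\ge b\}$.

*Stage 2: removing the bias.* Fix $k\in\mathcal K$, and put $h=\eta_k-\tilde\eta_k$. For $\lambda\ne0$, the coordinates of $\nabla_\eta\mu(\eta,\cdot)$ are linearly independent on $\mathcal Q$. Indeed, a relation would extend to $\mathbb R^r$ and equate a linear function of $f$ with a multiple of $\partial_\zeta g/\partial_tg$. Lemma 1(c) forces both to vanish.

For each remaining block $t=1,\dots,J$, put $d_i=\nabla_\eta\mu(\tilde\eta_k,f_i')$ and $H_t=N^{-1}\sum_id_id_i^\top$. By compactness and Riemann approximation, $H_t\succeq cI$ for all large $N$, with $c$ independent of $N$. Define
$$Z_t=H_t^{-1}\frac1N\sum_id_i\{y_{ik}-\mu(\tilde\eta_k,f_i')\},$$
$$G_t(w)=H_t^{-1}\frac1N\sum_id_i\{\mu(\tilde\eta_k+w,f_i')-\mu(\tilde\eta_k,f_i')\}.$$
The $Z_t$ are independent. We have $G_t(w)=w+O(\|w\|^2)$, and
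$$\|\mathbb EZ_t-G_t(h)\|\le C/q,\qquad\mathbb E\|Z_t\|^2\le C(\delta^2+N^{-1}+q^{-2}).\tag{A.3}$$

Let $\mathbb H$ be the $L^2$ Sobolev space of order $r$ on the ball of radius $R$ in $\mathbb R^r$. It embeds in the continuous functions. Give power series $a(w)=\sum_\omega a_\omega w^\omega$, with coefficients in $\mathbb H$ or $\mathbb R$, the norm
$$\|a\|_\rho=\sum_\omega\|a_\omega\|\rho^{|\omega|}.$$
By Lemma 1(a) and Cauchy's estimates, we can fix $\rho$, independently of $\delta$ and $N$, such that $a^*(w)=\mu(\tilde\eta_k+w,\cdot)$ has $\|a^*\|_\rho\le C$ and each coordinate of $G_t$ satisfies $\|G_{tl}-w_l\|_\rho\le\rho/2$.

Let $D_l$ keep the monomials whose first occurring variable is $w_l$, and divide them by $w_l$. For series with no constant term,
$$a=\sum_lw_lD_la,\qquad\sum_l\|D_la\|_\rho=\|a\|_\rho/\rho.$$
On such series, $\mathcal T_t=\sum_lG_{tl}D_l$ is within $1/2$ of the identity, so $\|\mathcal T_t^{-1}\|\le2$. For $z\in\mathbb R^{r+1}$, define
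$$\mathcal D_t(z)a=\sum_lz_lD_l\mathcal T_t^{-1}\big(a-a(0)\big).$$
This operator is linear in $z$ and has norm at most $2\|z\|/\rho$. If $\delta\le\rho$, then every $a$ satisfies
$$a(h)=a(0)+\big[\mathcal D_t(G_t(h))a\big](h).\tag{A.4}$$

Our estimator of $\mu(\eta_k,\cdot)=a^*(h)$ is
$$\hat\mu_k=\sum_{j=0}^{J-1}\big[\mathcal D_j(Z_j)\cdots\mathcal D_1(Z_1)a^*\big](0).$$
Take $\delta$ small and $N$ large enough that $\|G_t(h)\|$ and $(\mathbb E\|Z_t\|^2)^{1/2}$ are at most $\rho/(2e)$. Independence gives $(\mathbb E\|\hat\mu_k\|^2)^{1/2}\le C\sum_je^{-j}$.

Iterating (A.4) for $t=1,\dots,J$ expresses $a^*(h)$ as the same sum with $G_t(h)$ in place of $Z_t$, plus a remainder of norm at most $Ce^{-J}$. By independence, $\mathbb E\hat\mu_k$ is the same sum with $\mathbb EZ_t$ in place of $Z_t$. By (A.3), the two sums differ by at most $Cq^{-1}\sum_jje^{-j}$. Hence
$$\|\mathbb E\hat\mu_k-\mu(\eta_k,\cdot)\|_{\mathbb H}\le C/q,\qquad\mathbb E\|\hat\mu_k\|_{\mathbb H}^2\le C.\tag{A.5}$$

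*Stage 3: inversion.* Put
$$\Psi(f)=\frac1q\sum_{k\in\mathcal K}\tilde\lambda_k\mu(\eta_k,f),\qquad\widehat\Psi(f)=\frac1q\sum_{k\in\mathcal K}\tilde\lambda_k\hat\mu_k(f),\qquad W_i=\frac1q\sum_{k\in\mathcal K}\tilde\lambda_ky_{ik}.$$
Let $\hat f_i$ minimize $\|W_i-\widehat\Psi(f)\|$ over $\|f\|\le R$. By Lemma 2, (A.5) and the Sobolev embedding, for $i\in I$,
$$\mathbb E\sup_{\|f\|\le R}\|\widehat\Psi(f)-\Psi(f)\|^2+\mathbb E\|W_i-\Psi(f_i)\|^2\le C/q.$$

If $\delta\le b$, then $\|\lambda_k\|\le2b$ for $k\notin\mathcal K$. Therefore $q^{-1}\sum_{k\in\mathcal K}\lambda_k\lambda_k^\top\succeq I/(2K)$. For $f,f'$ in the ball, Lemma 1 and (A.2) give
$$(f-f')^\top\{\Psi(f)-\Psi(f')\}\ge(c-C\delta)\|f-f'\|^2.$$
For small $\delta$, it follows that
$$\|\hat f_i-f_i\|\le C\Big(\|W_i-\Psi(f_i)\|+\sup_{\|f\|\le R}\|\widehat\Psi(f)-\Psi(f)\|\Big).$$
Thus $\mathbb E\|\hat f_i-f_i\|^2\le C/q$, and Markov's inequality completes the proof. ∎

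### A.7 Proof of Theorem 4

Part (ii) follows from Theorem 1.

*The true set is accepted.* Let $A'$ be a net point within $q^{-1/2}$ of $A_S$. We have $\Lambda\Lambda^\top\preceq K^2qI$, and corresponding singular values of $A_T$ and $A_T'$ differ by at most $q^{-1/2}$. Hence
$$\det(I+B_TB_T^\top)\le(3K^2)^r\det(I+qA_T'^\top A_T').$$
So (4.2) holds for large $n$. Also,
$$\mathbb E\sum_i\|A'^\top x_{iS}-f_i\|^2\le Knr/q.$$
Together with Proposition 2, this gives (4.3) with probability tending to one.

*No inactive variable is accepted.* Condition on the active columns and on $Y$, which fixes $\mathcal C$. Fix a family in $\mathcal C$ and a pair $(S',A')$ that satisfies (4.2), with $T=S'\setminus S\ne\emptyset$. The vectors $x_{iT}$ are conditionally independent and normal, with covariance at least $I/K$.

For a normal vector $w$ with covariance $V$ and any mean, $\mathbb Ee^{-q\|w\|^2/2}\le\det(I+qV)^{-1/2}$. By Markov's inequality, (4.3) has probability at most
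$$e^{\gamma n(\log q)/2}K^{nr/2}\det(I+qA_T'^\top A_T')^{-(1-\gamma)n/2}.$$
The determinant is at most $(1+q)^r$. By (4.2), this probability is therefore at most
$$\binom p{|T|}^{-1}\exp\Big\{-\frac{r+1}2\gamma n\log q+O(n)\Big\}.$$

Summing the first factor over $T$ gives at most $n$. There are at most $2^s$ choices of $S'\cap S$, at most $(3\sqrt q)^{r\gamma n}$ net points, and $e^{o(n\log q)}$ families. The total probability is at most $\exp\{-(\frac12-o(1))\gamma n\log q\}\to0$. ∎

### A.8 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For (i), fix an even $m>(3\bar s+3)(\alpha-1)$ and take $L=65\bar sm2^mn^{\alpha-1}$. Then (4.1) holds for large $n$ whenever $\log q\ge L$. The negative statement follows from Theorem 1 and (3.2).

For (ii), put
$$\kappa=e^{-3\bar s-4}/5,\qquad c=\kappa/2,\qquad m=2\lfloor\kappa n\rfloor,\qquad L=e^{2\kappa n}.$$
For large $n$, $\log\binom{\lfloor n/2\rfloor}m\ge m(3\bar s+4)>(3\bar s+3)\log L$. The last condition in (4.1) holds because $2\log2+1/2<2$, and the first is immediate. ∎

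*Proof of Corollary 2.* Suppose that $\log p=o(n^2)$. Fix an even $m>3\bar s+3$, and take
$$L=\max\{C_0m\log n,\ 64\bar sm2^m(\log p)/n\}=o(n),\qquad q=\lceil e^L\rceil.$$
Theorem 3 recovers $S$. Now apply Stage 1 of Section A.6 with $r=s$, the observed scores $f_i=x_{iS}$, and $\lambda_k$ equal to the active part of $\beta_k$. That stage does not use (A4). For each fixed $\delta$, it estimates all $\beta_k$ within $\delta$ with probability tending to one. Letting $\delta\to0$ slowly gives the required estimator.

Conversely, suppose that $\log p\ge cn^2$ along a subsequence. Passing to a further subsequence, either $\log q\le cn$ throughout or $\log q>cn$ throughout.

In the first case, (3.2) gives $\Delta(B)\le-cn^2/3$ for large $n$. By (A3), every active row has an entry of size at least $K^{-1/2}$. Thresholding a uniformly consistent estimator would therefore recover $S$, contradicting Theorem 1.

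In the second case, take $\Gamma=I$ and $\Sigma=I$, and let $B$ have a single active row of ones. Form $q$ alternatives by adding $\varepsilon\in(0,1]$ to one entry of this row. They satisfy (A1)–(A3) and are $\varepsilon$-separated in $\|\cdot\|_\infty$. Even with the $\theta_i$ revealed, each has Kullback–Leibler divergence $n\varepsilon^2/2$ from the original model. By Fano's inequality, every estimator has error at least $\varepsilon/2$ at some alternative with probability at least
$$1-\frac{n\varepsilon^2/2+\log2}{cn}.$$
For a small fixed $\varepsilon$, this exceeds $1/2$ for large $n$. ∎
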